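# HOW LARGE A SUBSET-SUM MARGIN MAKES A PLANTED RELU NETWORK RECOVERABLE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The weights of a network $f_W(x)=\sum_{\ell=1}^k\mathrm{ReLU}(\langle w_\ell,x\rangle)$ with separated neurons can be estimated efficiently from Gaussian samples, but only up to sign. Finding the signs was recently shown to be NP-hard when subset sums of the weights are merely bounded away from zero, and easy when the weights lie in an open half-space. We locate the transition between these cases exactly. If

$$\Big\|\sum_{\ell\in S}w_\ell\Big\|^2\ \ge\ \frac12\sum_{\ell\in S}\|w_\ell\|^2\qquad\text{for every }S\subseteq[k],$$

then the signs, and with them the weights, can be recovered in polynomial time. With any smaller constant in place of $1/2$, recovery is NP-hard under randomized reductions, even for nearly orthogonal unit weights. More generally, if the inequality is measured in an unknown inner product of condition number at most $K$, the threshold is exactly $K/(K+1)$. The half-space condition corresponds to the constant $1$. One algorithm attains the whole curve: projected gradient descent on box-constrained least squares with a concave penalty. One family of hard networks approaches the whole curve from below. It is built from a tensor Reed–Solomon code and does not use the PCP theorem.

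## 1 INTRODUCTION

Predicting the output of a neural network and identifying its neurons are different tasks. The difference is already visible for

$$f_W(x)=\sum_{\ell=1}^k\mathrm{ReLU}(w_\ell^\top x)=\frac12\sum_{\ell=1}^k|w_\ell^\top x|+\frac12 m_1^\top x,\qquad m_1=\sum_{\ell=1}^k w_\ell, \tag{1}$$

with $x\sim\mathcal N(0,I_d)$. This function can now be learned in fully polynomial time (Diakonikolas et al., 2026; Zheng, 2026). Its even part, however, cannot distinguish $w_\ell$ from $-w_\ell$. To identify the neurons, one must choose their signs so that they add up to $m_1$.

Anonymous (2026) isolated this *orientation* step and proved two results about it. It is NP-hard under a constant *subset-sum margin*, meaning that every nonempty subset sum has at least constant norm. It is solved by a convex relaxation under *positive independence*, meaning that the weights lie in an open half-space with margin.

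The first hypothesis allows many neurons to cancel almost completely. The second allows no cancellation at all along one direction. Between them lies a natural scale, since $s$ orthonormal vectors have a sum of length $\sqrt s$. We therefore ask:

> *How fast must the subset sums of the planted weights grow with the size of the subset for the weights to be efficiently recoverable?*

We determine both the rate and the constant.

- **A scale joining the two hypotheses.** We compare the squared norm of a subset sum with the sum of the squared norms, in the best inner product of condition number at most $K$. The resulting margin $\kappa_K(W)\in[0,1]$ is positive exactly when no subset cancels. It equals $1$ for some $K$ exactly when the weights are positively independent.

- **Hardness below $K/(K+1)$.** Recovery is NP-hard on nearly orthogonal unit weights with $\kappa_K\ge K/(K+1)-o(1)$ for all $K$ simultaneously. The previously known hard instances have $\kappa_K\to0$ for each fixed $K$.

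- **Tractability at and above $K/(K+1)$.** In this range a simple nonconvex objective has the true orientation as its only stationary point. This yields exact recovery for a class that strictly contains the positively independent networks, including networks on which the convex relaxation has exponentially many wrong solutions.

For unit weights the answer takes a particularly simple form. Unless $\mathrm{NP}\subseteq\mathrm{RP}$, the promise $\|\sum_{\ell\in S}w_\ell\|\ge\eta|S|^\beta$ makes orientation tractable if and only if $\beta>1/2$, or $\beta=1/2$ and $\eta\ge1/\sqrt2$.

## 2 THE PYTHAGOREAN MARGIN

Write $W=[w_1,\dots,w_k]$ and $r_\ell=\|w_\ell\|>0$. Unmarked norms are Euclidean, and $\|v\|_G^2=v^\top Gv$. For learning from samples we keep the regularity conditions of Anonymous (2026).

**Assumption 2.1** (Norms and angles)**.** *For some $r>0$ and $\rho\in(0,1)$, we have $r\le r_\ell\le1$ for all $\ell$, and $|\langle w_i,w_j\rangle|\le\rho\, r_ir_j$ for $i\ne j$.*

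In the **orientation problem**, one is given $m_1$ and the matrix $V=W\,\mathrm{diag}(s)$ for an unknown $s\in\{-1,1\}^k$, and must find $s$. Note that $Vs=m_1$. The weights are **positively independent with margin $\eta$** if $\|W\alpha\|\ge\eta\sum_\ell\alpha_\ell r_\ell$ for all $\alpha\ge0$.

An invertible linear map applied to all the weights preserves both the solutions of the orientation problem and the property of being positively independent. It is therefore natural to let a margin hold in an inner product that the learner does not know.

**Definition 2.2** (Pythagorean margin)**.** *For $K\ge1$, let*

$$\kappa_K(W)=\max_{I\preceq G\preceq KI}\ \ \min_{\emptyset\ne S\subseteq[k]}\ \frac{\big\|\sum_{\ell\in S}w_\ell\big\|_G^2}{\sum_{\ell\in S}\|w_\ell\|_G^2}. \tag{2}$$

The case $K=1$ is the Euclidean margin in the abstract.

**Proposition 2.3** (The two ends of the scale)**.** *The margin $\kappa_K(W)$ lies in $[0,1]$ and is nondecreasing in $K$. Moreover:*

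1. *$\kappa_K(W)>0$ if and only if no nonempty subset of the weights sums to zero.*
2. *Positive independence with margin $\eta$ implies $\kappa_K(W)=1$ for $K=1+\eta^{-2}$.*
3. *$\kappa_K(W)=1$ implies positive independence with margin $1/\sqrt{Kk}$.*

A margin of one half is compatible with many positive dependencies.

**Example 2.4.** Take $e_1,\dots,e_{16}$ and $-\frac14\sum_ie_i$, and place $k/17$ copies of these unit vectors in orthogonal subspaces. Then $\kappa_1\ge1/2$. Yet every open half-space through the origin misses at least $k/17$ weights, and the solutions of $Vz=m_1$ in $[-1,1]^k$ have at least $2^{k/17}$ different sign patterns.

## 3 HARDNESS OF LEARNING BELOW THE THRESHOLD

The hard networks of Anonymous (2026) contain blocks of $k^{\Omega(1)}$ neurons of constant norm whose sum also has constant norm. Thus they have $\kappa_1=k^{-\Omega(1)}$. Our first theorem shows that such severe cancellation is unnecessary.

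**Theorem 3.1** (Hardness of orientation)**.** *Fix an integer $C\ge1$. Suppose a randomized polynomial-time algorithm solves the orientation problem with probability at least $2/3$, for all sufficiently large $k$ and all rational $W$ satisfying*

$$\|w_\ell\|=1,\qquad|\langle w_i,w_j\rangle|\le(\log k)^{-C}\quad(i\ne j),$$

$$\kappa_K(W)\ \ge\ \frac K{K+1}-(\log k)^{-C}\quad\text{for every }K\ge1. \tag{3}$$

*Then $\mathrm{NP}\subseteq\mathrm{RP}$.*

By (1), the pair $(V,m_1)$ suffices to evaluate the network anywhere. The lower bound therefore applies to learners.

**Corollary 3.2** (Hardness of recovery)**.** *Unless $\mathrm{NP}\subseteq\mathrm{RP}$, no randomized polynomial-time learner with rational membership queries recovers the networks of Theorem 3.1 with probability $2/3$. This holds even if each weight need only be found to within distance $1/2$, up to permutation.*

Gaussian examples can be labeled in the same way. A passive learner would thus give a randomized polynomial-time algorithm for satisfiability in the learner's own machine model, equipped with Gaussian draws.

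## 4 TRACTABLE LEARNING AT THE THRESHOLD

Anonymous (2026) orients the weights by minimizing $\|Vz-m_1\|$ over the box $[-1,1]^k$. We add a concave term that penalizes undecided signs:

$$F(z)=\frac\Lambda4\|Vz-m_1\|^2+\frac14\sum_{\ell=1}^k\|v_\ell\|^2(1-z_\ell^2). \tag{4}$$

The stationarity gap of a point in the box is

$$\Delta(z)=\max_{z'\in[-1,1]^k}\langle\nabla F(z),z-z'\rangle=\langle\nabla F(z),z\rangle+\|\nabla F(z)\|_1.$$

**Theorem 4.1** (No spurious stationary points)**.** *Suppose $r\le r_\ell\le1$ for all $\ell$, $\kappa_K(W)\ge K/(K+1)$, and $\Lambda\ge K+1$. Put $\gamma=r^4/(400\Lambda)$. Every $z\in[-1,1]^k$ with $\Delta(z)\le\gamma$ satisfies*

$$\|z-s\|_1\le6\Delta(z)/r^2\qquad\text{and}\qquad\operatorname{sign}(z)=s.$$

*In particular, $s$ is the only stationary point of $F$ on the box.*

This theorem needs no angular separation, and the objective does not involve the unknown matrix $G$. Table 1 places the new orientation step inside a complete learner. Steps 1, 2 and 4 are those of Anonymous (2026).

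| Step | Operation |
|---|---|
| 1. Unoriented weights | Compute $\widehat V\approx V$ from even Hermite moments. |
| 2. First moment | Compute the empirical mean $\widehat m_1$ of $2f_W(x)x$. |
| 3. Penalized orientation | Form $\widehat F$ and $\widehat\Delta$ from $\widehat V,\widehat m_1$, with $\Lambda=K+1$. Run projected gradient descent on the box from $z=0$, with step size $1/(3\Lambda k)$, until $\widehat\Delta(z)\le\gamma/2$. Set $\widehat w_\ell=\operatorname{sign}(z_\ell)\widehat v_\ell$. |
| 4. Exact refinement | On fresh samples $(x_i,y_i)$, maximize $\sum_\ell\langle\widehat w_\ell/\lVert\widehat w_\ell\rVert,\overline w_\ell\rangle$ subject to $f_{\overline W}(x_i)\le y_i$ for all $i$. |

*Table 1: Recovery by penalized orientation.*

**Theorem 4.2** (Informal: exact recovery)**.** *Fix $\rho<1$. Under Assumption 2.1 and $\kappa_K(W)\ge K/(K+1)$, the algorithm in Table 1 recovers $W$ exactly, up to permutation, with high probability. Given an exact solver for its final linear program, it uses $\mathrm{poly}(d,k,K,1/r)$ samples and time.*

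Theorem C.1 is the precise statement. By Proposition 2.3 it covers positive independence, with polynomial dependence on $1/\eta$. It also covers Example 2.4. Combining the upper and lower bounds classifies all power-law margins.

**Corollary 4.3** (Power-law margins)**.** *Fix $\eta\in(0,1]$ and $\beta\in[0,1]$. Consider unit weights satisfying $\|\sum_{\ell\in S}w_\ell\|\ge\eta|S|^\beta$ for all nonempty $S$.*

1. *If $\beta>1/2$, or if $\beta=1/2$ and $\eta\ge1/\sqrt2$, orientation takes polynomial time. For fixed $\rho<1$, so does exact recovery in the sense of Theorem 4.2.*
2. *In every other case, orientation has no randomized polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{RP}$. This holds for every fixed $\rho>0$.*

These results settle every constant value of the margin. We leave open the case in which it falls short of $K/(K+1)$ by an inverse polynomial in $k$.

## 5 RELATED WORK

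**Parameter Recovery.** The closest work is Anonymous (2026). We take from it the orientation problem, the simulation of labels through (1), and the idea of replacing one variable by a centered simplex of neurons. Our learner uses its first and last stages as black boxes; these build on Diakonikolas & Kane (2025) and Bahmani & Romberg (2019). For fixed $K$, its theorems give hardness as $\kappa_K\to0$ and tractability at $\kappa_K=1$. Earlier recovery guarantees impose rank conditions (Ge et al., 2018; Bakshi et al., 2019).

**Learning the Function.** Diakonikolas et al. (2026) and Zheng (2026) learn positive ReLU networks under Gaussian inputs in fully polynomial time, without separation. Their hypotheses use up to $2k$ units plus a linear term, and up to $k+\min\{k,d\}$ units, respectively. Both may keep the two orientations of a neuron, so neither has to determine the signs.

**Binary Least Squares and Local Search.** Box relaxations and local search have been analyzed for random designs (Mangasarian & Recht, 2011; Gamarnik & Zadik, 2017). Concave penalties for binary variables go back to Raghavachari (1969), and Fosson (2018) uses one for binary compressed sensing. Our averaging argument for sign flips follows the pattern of Sipser & Spielman (1996). What is new on the algorithmic side is the worst-case condition under which descent succeeds, together with the proof that no efficient method improves its constant.

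**Hardness from Local Consistency.** Our reduction uses low-degree extensions (Babai et al., 1991) and the joint local distributions of lift-and-project methods (Sherali & Adams, 1990). These ingredients also meet in no-signaling proofs (Kalai et al., 2014). Bellare & Rogaway (1995) encode distributions over answers as variables of a quadratic program. Tables of polynomial evaluations appear in recent lattice reductions (Hair & Sahai, 2026), including point and line tables analyzed by resampling one coordinate at a time (arXiv:2612.12869). Strong PCPs give hard instances whose cost grows linearly with the distance from a unique solution (Paradise, 2021), but they do not identify the optimal rate of growth.

## 6 PROOF OVERVIEW AND KEY IDEAS

**Why One Half Suffices.** If a sign vector $\sigma$ is wrong on the set $E$, its residual is $\frac14\|V\sigma-m_1\|^2=\|\sum_{\ell\in E}w_\ell\|^2$. Correcting the sign $\ell\in E$ changes this by $r_\ell^2-2\langle w_\ell,\sum_{j\in E}w_j\rangle$. These changes add up to

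$$\sum_{\ell\in E}r_\ell^2-2\Big\|\sum_{\ell\in E}w_\ell\Big\|^2. \tag{5}$$

So some flip helps whenever $\kappa_1>1/2$. To handle equality and unknown inner products, we apply (2) to a random subset and obtain an inequality on the whole box.

**Why One Half Is the Limit.** Start from a linear system with a unique $0/1$ solution. Replace each variable by a large simplex of neurons, and give the equations a large weight. A set of neurons with a short sum then describes a nearly feasible fractional point. If $\alpha$ is the coordinatewise distance of that point from the solution, the ratio in (2) for $G=I$ is at least about $1-\|\alpha\|_2^2/\|\alpha\|_1$.

Now suppose the variables are probabilities of symbols. Removing all mass from the correct symbol contributes $1$ to both $\|\alpha\|_1$ and $\|\alpha\|_2^2$. Spreading that mass thinly over wrong symbols contributes another $1$ to $\|\alpha\|_1$ and almost nothing to $\|\alpha\|_2^2$. The ratio is then $1/2$. Weighting the wrong symbols by $K$ makes it $K/(K+1)$.

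**Forcing Wrong Mass to Spread.** We therefore need a hard system in which *no* fractional solution concentrates on wrong symbols. We encode a satisfying assignment by a tensor code and keep joint distributions of local views. Conditioning on the symbol at a random position nearly determines the symbol at any other position, because distinct polynomials rarely agree. Conditioning on a wrong symbol cannot determine most other symbols, because that would produce a second satisfying assignment. Both statements can hold only if wrong symbols are individually unlikely.

## REPRODUCIBILITY STATEMENT

The appendices prove all new statements. The lower bound relies on the Valiant–Vazirani theorem. The passage from orientation to exact recovery relies on two theorems of Anonymous (2026), restated as Facts C.2 and C.3. The threshold for the orientation problem itself does not depend on those two facts.

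## A PROOFS FOR THE MARGIN (PROPOSITION 2.3 AND EXAMPLE 2.4)

Singletons show that $\kappa_K\le1$. Monotonicity and part 1 follow from the definition.

For part 2, let $u_\ell=w_\ell/r_\ell$. The point of $\mathrm{conv}\{u_\ell\}$ nearest the origin has norm at least $\eta$. Its direction $v$ therefore satisfies $\langle u_\ell,v\rangle\ge\eta$ for all $\ell$. With $G=I+\eta^{-2}vv^\top$ we get $u_i^\top Gu_j\ge-1+1=0$. All cross terms in the numerator of (2) are thus nonnegative.

For part 3, let $G$ attain $\kappa_K=1$. Subsets of size two give $w_i^\top Gw_j\ge0$. Hence, for $\alpha\ge0$,

$$K\|W\alpha\|^2\ge\|W\alpha\|_G^2\ge\sum_\ell\alpha_\ell^2r_\ell^2\ge\frac1k\Big(\sum_\ell\alpha_\ell r_\ell\Big)^2 .\qquad\square$$

In Example 2.4, the sum of $w_0=-\frac14\sum_ie_i$ and $j$ basis vectors has squared norm $1+j/2\ge(1+j)/2$. Subsets without $w_0$ have ratio one, and squared norms add across the orthogonal copies. So $\kappa_1\ge1/2$. The relation $w_0+\frac14\sum_ie_i=0$ prevents any copy from lying in an open half-space through the origin. Finally, taking $V=W$, each copy admits both the all-ones solution and the solution $z_0=-1$, $z_1=\dots=z_{16}=1/2$.

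## B PROOF OF COMPUTATIONAL HARDNESS (THEOREM 3.1 AND COROLLARY 3.2)

We use the theorem of Valiant & Vazirani (1986), combined with the standard parsimonious reduction to 3-CNF: *if a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every 3-CNF formula that has exactly one, then $\mathrm{NP}\subseteq\mathrm{RP}$.*

Fix such a formula on $n$ variables, with $n$ sufficiently large in terms of $C$. The reduction has four steps:

1. Encode the formula as a linear system on local distributions.
2. Show that nearly feasible points spread their wrong mass.
3. Deduce a weighted norm inequality.
4. Turn the variables into neurons.

### B.1 Step 1: A Linear System of Local Distributions

Set $h=\lceil\sqrt{\log n}\rceil$ and $t=\lceil\log n/\log h\rceil$. Choose a prime $q$ between $(\log n)^{2C+5}$ and twice that number. Put

$$\theta=h/q,\qquad\xi=q^{-5},\qquad\varepsilon_1=31t\theta,\qquad\varepsilon=\lceil\log n\rceil^{-C-1}.$$

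Then $q^t=n^{O(C)}$ and $q^h=n^{o(1)}$. Since $th\le(\log n)^2$, we also have

$$\varepsilon_1\le\varepsilon^2/32. \tag{6}$$

Let $\mathcal P=\mathbb F_q^t$, and fix $H\subset\mathbb F_q$ of size $h$. Identify the variables of the formula with points of $H^t$. Treat any unused points of $H^t$ as extra variables, forced to $0$ by unit clauses. By uniqueness, every variable occurs in a clause.

A *view* is a set $Y\subseteq\mathcal P$ together with a set $\Sigma_Y$ of permitted functions $Y\to\mathbb F_q$. We use three kinds:

- each point, with all $q$ values permitted;
- each axis-parallel line, with the univariate polynomials of degree less than $h$ permitted;
- the variables of each clause, with its satisfying Boolean assignments permitted.

Interpolating one coordinate at a time shows that every function on $H^t$ has a unique extension permitted on all lines. Hence exactly one function $\phi:\mathcal P\to\mathbb F_q$ is permitted on every view, and it extends the satisfying assignment. We will repeatedly use the fact that

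$$\text{distinct elements of }\Sigma_L\text{ agree on at most a }\theta\text{ fraction of the line }L. \tag{7}$$

Introduce *main* variables $\mu_p(a)$ and *auxiliary* variables $\nu_{p,Y}(a,b)$, for points $p$, views $Y$, $a\in\mathbb F_q$ and $b\in\Sigma_Y$. For all points $p,u$ and all $a,c\in\mathbb F_q$, impose

$$\sum_a\mu_p(a)=1, \tag{E1}$$

$$\sum_b\nu_{p,Y}(a,b)=\mu_p(a), \tag{E2}$$

$$\sum_{b:\,b(u)=c}\nu_{p,Y}(a,b)=\nu_{p,u}(a,c)\qquad(u\in Y), \tag{E3}$$

$$\nu_{p,u}(a,c)=\nu_{u,p}(c,a), \tag{E4}$$

$$\nu_{p,p}(a,c)=\mathbf 1\{a=c\}\,\mu_p(a). \tag{E5}$$

Write this system as $A\pi=\tau$, with $\pi=(\mu,\nu)\in\mathbb R^J$. It has polynomial size and entries in $\{0,\pm1\}$. It has the $0/1$ solution $\pi^*$ given by

$$\mu^*_p(a)=\mathbf 1\{a=\phi(p)\},\qquad\nu^*_{p,Y}(a,b)=\mathbf 1\{a=\phi(p),\ b=\phi|_Y\}.$$

### B.2 Step 2: Nearly Feasible Points Spread Their Wrong Mass

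Throughout this step and the next, fix $\pi\in[0,1]^J$ with $\|A\pi-\tau\|_\infty\le\xi$. Expectations over points are uniform. Define

$$e_p=\sum_{a\ne\phi(p)}\mu_p(a),\qquad\bar e=\mathbb E_p\,e_p.$$

For a nonnegative vector $x$, define its *impurity*

$$\mathcal I(x)=\sum_{b\ne b'}x_bx_{b'}=\|x\|_1^2-\|x\|_2^2.$$

**Accounting for $\xi$.** By (E1) and (E2), each table $\nu_{p,Y}$ has total mass within $(q+1)\xi$ of one. In particular, this mass and its square are at most $2$. Below we substitute the equations into three kinds of expression:

- Linear sums of at most $q^2$ terms, using at most three equations per term. The error is at most $3q^2\xi$.
- Sums of at most $q^3$ products of two variables. The error is at most $3q^3\xi$.
- Sums of at most $q^2$ products of two factors bounded by $2$, each known to within $q\xi$. The error is at most $5q^3\xi$.

In each case the error is at most $\theta$, and we write it as $\pm\theta$.

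**Lemma B.1** (From lines to the whole grid)**.** *If $g:\mathcal P\to\mathbb R$ satisfies $g(u)\le\mathbb E_{u'\in L}\,g(u')+4\theta$ for every axis-parallel line $L$ and every $u\in L$, then $\max g\le\mathbb E g+4t\theta$.*

*Proof.* Let $T_i$ average over the $i$th coordinate. These operators preserve order and constants, and $g\le T_ig+4\theta$. Iterating gives $g\le T_1\cdots T_tg+4t\theta=\mathbb Eg+4t\theta$. $\square$

**Lemma B.2** (The average error controls every coordinate)**.** *We have $\|\pi-\pi^*\|_\infty\le4\bar e+\varepsilon_1$.*

*Proof.* Let $N_{p,Y}=\sum_a\sum_{b\ne\phi|_Y}\nu_{p,Y}(a,b)$. For $u\in Y$, equations (E3), (E4) and (E2) give

$$\sum_a\ \sum_{b:\,b(u)\ne\phi(u)}\nu_{p,Y}(a,b)=e_u\pm\theta. \tag{8}$$

For a line $L$, this shows $e_u\le N_{p,L}+\theta$ for all $u\in L$. Averaging (8) over $u\in L$ and using (7) gives $(1-\theta)N_{p,L}\le\mathbb E_{u\in L}e_u+\theta$. Thus $N_{p,L}\le\mathbb E_{u\in L}e_u+3\theta$. Lemma B.1 now yields

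$$e_{\max}:=\max_ue_u\le\bar e+4t\theta.$$

For points and clauses, sum (8) over the at most three points of the view. Together with the bound for lines, this gives $N_{p,Y}\le3e_{\max}+3\theta$ for every view.

The mass of $\nu_{p,Y}$ outside its correct entry is at most $e_p+q\xi+N_{p,Y}$, and its total mass is at least $1-(q+1)\xi$. So each auxiliary variable is within $4e_{\max}+4\theta$ of its value in $\pi^*$. Each main variable is within $e_{\max}+\xi$. Finally, $4e_{\max}+4\theta\le4\bar e+20t\theta$. $\square$

**Lemma B.3** (A wrong symbol leaves other symbols undetermined)**.** *If $a\ne\phi(p)$ and $\mu_p(a)\ge1/q$, then*

$$\mathbb E_u\,\mathcal I\big(\nu_{p,u}(a,\cdot)\big)\ge\mu_p(a)^2/5.$$

*Proof.* Put $x_Y=\nu_{p,Y}(a,\cdot)/\mu_p(a)$. By (E2), each $x_Y$ has mass within $q\xi$ of one. By (E3), its marginal at $u\in Y$ agrees with $x_u$ to within $q\xi$ in each entry. Hence, for a line $L$ and $u\in L$,

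$$\mathcal I(x_u)=\sum_{b,b':\,b(u)\ne b'(u)}x_L(b)\,x_L(b')\pm\theta .$$

It follows that $\mathcal I(x_u)\le\mathcal I(x_L)+\theta$. By (7), also $\mathcal I(x_L)\le\mathbb E_{u\in L}\mathcal I(x_u)+3\theta$. Lemma B.1 therefore bounds the impurity of every point and every line by $\mathbb E_u\mathcal I(x_u)+7t\theta$.

Suppose $\mathbb E_u\mathcal I(x_u)<1/5$. Since $\|x\|_\infty\ge\|x\|_2^2/\|x\|_1$, the vector of every point and every line then has an entry of size at least $4/5-o(1)$. Its remaining entries total less than $1/4$. Let $\psi(u)$ be the dominant symbol of $x_u$. We check that $\psi$ is permitted on every view.

If $b$ is the dominant polynomial of a line $L$, then $x_u(b(u))\ge4/5-o(1)$ for every $u\in L$. Thus $\psi|_L=b\in\Sigma_L$.

If $Y$ is a clause, the elements of $\Sigma_Y$ that disagree with $\psi$ somewhere have $x_Y$-mass at most $3(1/4+q^2\xi)$. This is less than the total mass, so $\psi|_Y\in\Sigma_Y$.

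By uniqueness, $\psi=\phi$. But (E5) gives $x_p(a)\ge1-q\xi$, so $\psi(p)=a\ne\phi(p)$. This contradiction proves $\mathbb E_u\mathcal I(x_u)\ge1/5$. Multiply by $\mu_p(a)^2$. $\square$

**Lemma B.4** (A random symbol nearly determines any fixed symbol)**.** *For every point $u$,*

$$\mathbb E_p\sum_a\mathcal I\big(\nu_{p,u}(a,\cdot)\big)\le6t\theta.$$

*Proof.* For a view $Y$, set $D(Y)=\sum_{b\in\Sigma_Y}\mathcal I(\nu_{u,Y}(\cdot,b))$. If $p$ lies on the line $L$, then (E3) gives

$$D(p)=\sum_{b,b':\,b(p)=b'(p)}\ \sum_{c\ne c'}\nu_{u,L}(c,b)\,\nu_{u,L}(c',b')\pm\theta .$$

The terms with $b=b'$ sum to $D(L)$. The other terms are nonnegative, and by (7) their sum has average at most $2\theta$ over $p\in L$. Therefore

$$D(p)\ge D(L)-\theta\quad(p\in L),\qquad\mathbb E_{p\in L}D(p)\le D(L)+3\theta .$$

Lemma B.1 applies to $p\mapsto-D(p)$ and gives $\mathbb E_pD(p)\le D(u)+4t\theta$. By (E5), $D(u)\le\theta$. By (E4), $\sum_a\mathcal I(\nu_{p,u}(a,\cdot))=D(p)\pm\theta$. The claim follows. $\square$

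**Proposition B.5** (Wrong mass is spread)**.** *We have $\mathbb E_p\sum_{a\ne\phi(p)}\mu_p(a)^2\le\varepsilon_1$.*

*Proof.* Average Lemma B.4 over $u$ and apply Lemma B.3. The wrong symbols with $\mu_p(a)\ge1/q$ contribute at most $30t\theta$. The remaining ones contribute at most $q\cdot q^{-2}\le\theta$. $\square$

### B.3 Step 3: A Weighted Norm Inequality

Give coordinate $j$ the multiplicity $n_j=qJ$ if it is main, and $n_j=1$ if it is auxiliary. For $K\ge1$, put $\omega_j=K$ if $\pi_j^*=0$, and $\omega_j=1$ if $\pi^*_j=1$. The weights $\omega_j$ appear only in the analysis.

**Lemma B.6.** *Let $\alpha_j=|\pi_j-\pi^*_j|$, $X_1=\sum_jn_j\omega_j\alpha_j$ and $X_2=\sum_jn_j\omega_j\alpha_j^2$. Then*

$$X_2\le\Big(\frac1{K+1}+\varepsilon\Big)X_1 .$$

*Proof.* This is immediate if $\|\alpha\|_\infty\le\varepsilon$. Otherwise, Lemma B.2 and (6) give $\bar e\ge\varepsilon/8$.

Let $N=qJ|\mathcal P|$. At a point $p$, the correct main coordinate has deviation within $\xi$ of $e_p$. The wrong main coordinates have total deviation $e_p$. Hence

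$$X_1/N\ge(K+1)\bar e-\xi\qquad\text{and}\qquad X_1/N\ge K\bar e\ge K\varepsilon/8 .$$

To bound $X_2$, use $\alpha_j^2\le\alpha_j$ on the correct main coordinates, Proposition B.5 on the wrong ones, and $\alpha_j\le1$ on the auxiliary ones. This gives

$$X_2/N\le\bar e+\xi+K\varepsilon_1+K/q .$$

Both $\xi$ and $1/q$ are at most $\varepsilon_1$. By (6),

$$\frac1N\Big(X_2-\frac{X_1}{K+1}\Big)\le4K\varepsilon_1\le\frac{K\varepsilon^2}8\le\frac{\varepsilon X_1}N.\qquad\square$$

### B.4 Step 4: From Variables to Neurons (Proof of Theorem 3.1)

Let $A_j$ be the $j$th column of $A$, and let $k_0=\sum_jn_j$. Take the least positive integer $R$ with

$$\varepsilon R^2\ge k_0\xi^{-2}+4\max_j\|A_j\|^2+4 .$$

Variable $j$ becomes a block of $M_j=R^4n_j$ neurons. The width $k=R^4k_0$ is at least $n$ and polynomial in $n$. Put

$$a_j=\frac{R^3}{M_j}A_j,\qquad c_j=\frac{1-\|a_j\|^2}{1-1/M_j}.$$

The choice of $R$ gives $\|a_j\|^2\le\varepsilon/4$ and $1/M_j\le\varepsilon/4$. Thus $1-\varepsilon\le c_j\le2$.

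Choose $b_j\in\mathbb Q^4$ with $\|b_j\|^2=c_j$. To do so, write $c_j=P/Q$ with polynomially bounded positive integers. Express $PQ$ as a sum of four squares, which is possible by Lagrange's theorem and takes polynomial time by exhaustive search. Then divide the four integers by $Q$.

Give each block a private copy of $\mathbb R^4\otimes\mathbb R^{M_j}$. For $i\in[M_j]$, define

$$v_{j,i}=a_j\ \oplus\ b_j\otimes\Big(\mathbf e_i-\frac1{M_j}\mathbf 1\Big),$$

where $\mathbf e_i$ is a standard basis vector. The first summand lies in coordinates shared by all blocks, and the second lies in the private coordinates of block $j$. The planted weights are

$$w_{j,i}=s_jv_{j,i},\qquad s_j=2\pi_j^*-1.$$

**Norms and angles.** Each weight has squared norm $\|a_j\|^2+c_j(1-1/M_j)=1$. Two distinct weights in block $j$ have inner product $\|a_j\|^2-c_j/M_j$. Weights in different blocks $j,j'$ have inner product $\pm\langle a_j,a_{j'}\rangle$. All these inner products have absolute value at most $\varepsilon$.

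**The margin.** First let $1\le K\le1/\varepsilon$. Let $G$ be the identity on the shared coordinates and $\omega_j$ times the identity on the private coordinates of block $j$. Then $I\preceq G\preceq KI$ and $\|w_{j,i}\|_G^2\le\omega_j$.

Let a nonempty set $S$ contain a fraction $\alpha_j$ of block $j$. Define $\pi_j=\pi_j^*-s_j\alpha_j$. Then $\pi\in[0,1]^J$ and $|\pi_j-\pi_j^*|=\alpha_j$. A sum of $\alpha_jM_j$ distinct vectors $\mathbf e_i-\mathbf 1/M_j$ has squared norm $M_j\alpha_j(1-\alpha_j)$. Therefore, with $X_1,X_2$ defined as in Lemma B.6,

$$\Big\|\sum_Sw_{j,i}\Big\|_G^2=R^6\|A\pi-\tau\|^2+R^4\sum_jc_jn_j\omega_j\alpha_j(1-\alpha_j),$$

$$\sum_S\|w_{j,i}\|_G^2\le R^4X_1\le Kk .$$

If $\|A\pi-\tau\|_\infty>\xi$, the first quantity is at least $R^6\xi^2\ge k/\varepsilon\ge Kk$. The ratio in (2) is then at least one. Otherwise Lemma B.6 applies, and the ratio is at least

$$(1-\varepsilon)\frac{X_1-X_2}{X_1}\ \ge\ \frac K{K+1}-2\varepsilon .$$

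For $K>1/\varepsilon$, monotonicity gives $\kappa_K\ge\kappa_{1/\varepsilon}\ge1-3\varepsilon$. Since $\log k=O_C(\log n)$, we have $3\varepsilon\le(\log k)^{-C}$ for large $n$. This proves (3) and the required bound on the angles.

**The instance is computable.** The vectors $v_{j,i}$ do not depend on $\pi^*$. Their private parts cancel within each block, so

$$m_1=R^3\sum_js_jA_j\ \oplus\ 0=R^3(2\tau-A\mathbf 1)\ \oplus\ 0 .$$

Thus $(V,m_1)$ can be computed from the formula in polynomial time. Its orientation reveals $\pi^*$, hence $\phi$, hence the satisfying assignment. The Valiant–Vazirani theorem completes the proof. $\square$

### B.5 Membership Queries (Proof of Corollary 3.2)

Answer each query from $(V,m_1)$ using (1). The $2k$ vectors $\pm v_{j,i}$ have pairwise distances at least $\sqrt{2-2\varepsilon}>1$. Rounding each output of the learner to the nearest of them therefore gives the planted weights exactly. This solves the orientation instance constructed above. $\square$

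## C PROOFS FOR TRACTABILITY (THEOREMS 4.1 AND 4.2, COROLLARY 4.3)

### C.1 Formal Statement and Imported Results

Let $m$ be the least even integer at least $4$ with $8m^2(k-1)\rho^{m-2}\le1$. For fixed $\rho$, we have $m=O(\log2k)$. Put

$$\varepsilon_A=\sqrt{\pi/12}\;(20k)^{-3/2}m^{-15/4}.$$

**Theorem C.1** (Precise version of Theorem 4.2)**.** *Suppose Assumption 2.1 holds and $\kappa_K(W)\ge K/(K+1)$, with $k,r,\rho,K$ known. Let $\delta\in(0,1/4)$, and set*

$$\Lambda=K+1,\qquad\gamma=\frac{r^4}{400\Lambda},\qquad\varepsilon_V=\min\Big\{\frac{\gamma}{16\Lambda k^2},\ \varepsilon_A\Big\}.$$

*Run Table 1 on independent batches. Use accuracy $\varepsilon_V$ in Step 1, failure probability $\delta/3$ in Steps 1 and 4, $\lceil36k^2d/(\delta\varepsilon_V^2)\rceil$ samples in Step 2, and at most $\lceil768\Lambda^2k^4/\gamma^2\rceil$ iterations in Step 3. Then the output is $W$, up to permutation, with probability at least $1-\delta$.*

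*For fixed $\rho$, the number of samples, the number of arithmetic operations in Steps 1–3, and the size of the linear program in Step 4 are polynomial in $d,k,K,1/r,1/\delta$.*

We use the following two results. Neither assumes positive independence. Arithmetic operations in Step 1 are counted as in the cited theorem.

**Fact C.2** (Anonymous, 2026, Theorem C.2)**.** *Fix $\rho<1$ and let Assumption 2.1 hold. For $\varepsilon_V,\delta\in(0,1/4)$, there is a procedure using $\mathrm{poly}(d,k,1/r,1/\varepsilon_V,1/\delta)$ Gaussian samples and arithmetic operations with the following guarantee. With probability at least $1-\delta$, its outputs satisfy $\|\widehat v_\ell-s_\ell w_\ell\|\le\varepsilon_Vr_\ell$ for all $\ell$, after relabeling and for some signs $s_\ell$.*

**Fact C.3** (Anonymous, 2026, Theorem C.4)**.** *Let Assumption 2.1 hold, and suppose $\|\widehat w_\ell-w_\ell\|\le\varepsilon_Ar_\ell$ for all $\ell$. There is a universal constant $C_0$ such that, given at least $C_0k^8m^{45/2}(kd+\log(1/\delta))$ fresh Gaussian samples, $W$ is the unique optimizer in Step 4 with probability at least $1-\delta$.*

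### C.2 Proof of Theorem 4.1

**Lemma C.4** (From subsets to the box)**.** *If $\kappa_K(W)\ge K/(K+1)$ and $\Lambda\ge K+1$, then every $\alpha\in[0,1]^k$ satisfies*

$$\Phi(\alpha):=\Lambda\|W\alpha\|^2+\sum_\ell r_\ell^2\alpha_\ell(1-2\alpha_\ell)\ \ge\ 0 .$$

*Proof.* Let $G$ attain the maximum in (2), and put $\omega_\ell=\|w_\ell\|_G^2\in[r_\ell^2,Kr_\ell^2]$. Include each $\ell$ in $S$ independently with probability $\alpha_\ell$. Taking expectations in the margin inequality, which also holds for $S=\emptyset$, gives

$$\|W\alpha\|_G^2+\sum_\ell\omega_\ell\alpha_\ell(1-\alpha_\ell)\ge\frac K{K+1}\sum_\ell\omega_\ell\alpha_\ell .$$

Equivalently,

$$(K+1)\|W\alpha\|_G^2+\sum_\ell\alpha_\ell\,\omega_\ell\big(1-(K+1)\alpha_\ell\big)\ge0. \tag{9}$$

We claim that

$$\omega_\ell\big(1-(K+1)\alpha_\ell\big)\le Kr_\ell^2(1-2\alpha_\ell).$$

The left side is linear in $\omega_\ell$, so it suffices to check the two endpoints. At $\omega_\ell=Kr_\ell^2$ the claim reduces to $(K-1)\alpha_\ell\ge0$. At $\omega_\ell=r_\ell^2$ it reduces to $(K-1)(1-\alpha_\ell)\ge0$.

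Insert the claim and the bound $\|W\alpha\|_G^2\le K\|W\alpha\|^2$ into (9). Divide by $K$ and use $\Lambda\ge K+1$. $\square$

Now fix $z$ in the box with $\Delta=\Delta(z)\le\gamma$, and put $\alpha_\ell=(1-s_\ell z_\ell)/2\in[0,1]$. In these coordinates,

$$F=\Lambda\|W\alpha\|^2+\sum_\ell r_\ell^2\alpha_\ell(1-\alpha_\ell).$$

Define

$$g_\ell:=(z_\ell-s_\ell)\frac{\partial F}{\partial z_\ell}=2\Lambda\alpha_\ell\langle w_\ell,W\alpha\rangle+r_\ell^2\alpha_\ell(1-2\alpha_\ell).$$

Moving any set of coordinates from $z_\ell$ to $s_\ell$ stays in the box. Hence $\sum_\ell\max\{g_\ell,0\}\le\Delta$. On the other hand,

$$\sum_\ell g_\ell=\Lambda\|W\alpha\|^2+\Phi(\alpha),$$

and both terms on the right are nonnegative. It follows that

$$\Lambda\|W\alpha\|^2\le\Delta,\qquad\Phi(\alpha)\le\Delta,\qquad g_\ell\ge-\Delta\ \text{ for all }\ell. \tag{10}$$

The first and third bounds in (10), with $r_\ell\le1$, give

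$$r_\ell^2\alpha_\ell(2\alpha_\ell-1)\le\Delta+2\sqrt{\Lambda\Delta}\le\frac{r^2}{400}+\frac{r^2}{10}<\frac29r_\ell^2 .$$

Thus $\alpha_\ell<2/3$ for every $\ell$. We may therefore apply Lemma C.4 a second time, at the point $\frac32\alpha$:

$$0\le\Phi\big(\tfrac32\alpha\big)=\frac94\Phi(\alpha)-\frac34\sum_\ell r_\ell^2\alpha_\ell .$$

By (10), $\sum_\ell r_\ell^2\alpha_\ell\le3\Delta$. Hence $\|z-s\|_1=2\|\alpha\|_1\le6\Delta/r^2<1$, which also gives $\operatorname{sign}(z)=s$. Finally, $s$ is stationary, because $F\ge0$ on the box and $F(s)=0$. $\square$

### C.3 Proof of Theorem C.1

**Estimation.** Let $y=f_W(x)$. We have $\mathbb E[2yx]=m_1$ and

$$\mathbb E\|2yx\|^2\le4(\mathbb Ey^4)^{1/2}(\mathbb E\|x\|^4)^{1/2}\le12k^2d.$$

By Chebyshev's inequality, $\|\widehat m_1-m_1\|\le\varepsilon_V$ except with probability $\delta/3$. Condition on this event and on the success of Fact C.2, and write $v_\ell=s_\ell w_\ell$.

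**Perturbation.** On the box, $\|Vz-m_1\|\le2k$, and the estimated residual differs from the true one by at most $2k\varepsilon_V$. Also $\|\widehat v_\ell\|\le2$ and

$$\partial_\ell\widehat F(z)=\frac\Lambda2\langle\widehat v_\ell,\widehat Vz-\widehat m_1\rangle-\frac12\|\widehat v_\ell\|^2z_\ell .$$

Therefore $|\partial_\ell\widehat F-\partial_\ell F|\le3\Lambda k\varepsilon_V+\frac32\varepsilon_V\le4\Lambda k\varepsilon_V$. The box has $\ell_1$ diameter $2k$, so

$$|\widehat\Delta(z)-\Delta(z)|\le8\Lambda k^2\varepsilon_V\le\gamma/2. \tag{11}$$

**Termination.** The gradient of $\widehat F$ is $L$-Lipschitz with $L=3\Lambda k$. Moreover $\widehat F\ge0$ on the box, and $\widehat F(0)\le2\Lambda k^2$. A projected step $z\mapsto z^+$ satisfies

$$\langle\nabla\widehat F(z)+L(z^+-z),\ z^+-z'\rangle\le0\qquad\text{for all }z'\in[-1,1]^k.$$

Taking $z'=z$ and using smoothness shows that the step lowers $\widehat F$ by at least $\frac L2\|z^+-z\|^2$. Taking general $z'$ shows that $\widehat\Delta(z^+)\le4L\sqrt k\,\|z^+-z\|$. So one of the first $T$ iterates has

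$$\widehat\Delta^2\le16L^2k\cdot\frac{4\Lambda k^2}{LT}=\frac{192\Lambda^2k^4}T .$$

Step 3 therefore reaches $\widehat\Delta\le\gamma/2$ within the stated number of iterations.

**Conclusion.** By (11) and Theorem 4.1, Step 3 finds $s$. Thus $\|\widehat w_\ell-w_\ell\|\le\varepsilon_Ar_\ell$, and Fact C.3 gives exact recovery except with probability $\delta/3$. Step 4 is a linear program of polynomial size after adding one variable for each ReLU value. A union bound finishes the proof. $\square$

For an exact rational instance $(V,m_1)$ and rational $K$, Step 3 alone solves the orientation problem. Each iteration applies a fixed rational affine map and clips the coordinates, so bit lengths grow at most linearly with the number of iterations. The running time is therefore polynomial in $K$, $1/r$ and the input length in the Turing model, the same model as in Theorem 3.1.

### C.4 Proof of Corollary 4.3

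**The case $\beta=1/2$.** The promise says exactly that $\kappa_1\ge\eta^2$. Apply Section C.3 if $\eta^2\ge1/2$, and Theorem 3.1 otherwise.

**The case $\beta<1/2$.** For large $k$, the networks of Theorem 3.1 have $\kappa_1\ge1/3$ and pairwise inner products $o(1)$. We check that they satisfy the promise with $\eta=1$. Singletons have norm one. If $|S|\ge3^{1/(1-2\beta)}$, the squared norm of the sum is at least $|S|/3\ge|S|^{2\beta}$. For the finitely many remaining sizes, it is $|S|-o(1)\ge|S|^{2\beta}$.

**The case $\beta>1/2$.** Let $s_0=\lceil\eta^{-2/(2\beta-1)}\rceil$, so that $\|\sum_{\ell\in E}w_\ell\|^2\ge|E|$ whenever $|E|\ge s_0$. Write $\mathcal R(\sigma)=\frac14\|V\sigma-m_1\|^2\le k^2$ for a sign vector $\sigma$. By (5), if $\sigma$ has at least $s_0$ errors, then some single flip lowers $\mathcal R$ by at least $1$.

Estimates of $V$ and $m_1$ with accuracy $\min\{\eta^2/(24k^2),\varepsilon_A\}$ determine every $\mathcal R(\sigma)$ to within $\eta^2/8$. Start from any $\sigma$, and flip a sign whenever this lowers the estimated residual by at least $1/2$. Each such flip lowers $\mathcal R$ by at least $1/4$. The process therefore stops within $4k^2$ flips, and it stops with fewer than $s_0$ errors.

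Now try all $k^{O(s_0)}$ ways to change fewer than $s_0$ signs. The true orientation has $\mathcal R=0$, and every other has $\mathcal R\ge\eta^2$. The smallest estimated residual thus identifies $s$. Facts C.2 and C.3 give exact recovery as before. $\square$
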